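# Private Federated Convex Optimization Beyond Uniform Participation: One-Pass Rates via Equilibrium Noise Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Differential Privacy (DP) in Federated Learning (FL) when the server is untrusted and each machine is available only at its own times of day. Existing linear-cost methods with near-optimal excess loss need uniformly sampled machines and smooth losses. We remove both requirements. For every periodic availability pattern and heterogeneous Lipschitz convex losses, we give a one-pass method that computes one subgradient per sample. Its excess loss is the optimal private rate plus a term inversely proportional to the number of periods, up to logarithmic factors, and we prove matching worst-case lower bounds. The method also handles aperiodic patterns, where a gap remains in one range of parameters. The analysis treats the machines' cancelling noise as a heat bath and controls its effect through relative entropy.

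## 1. Introduction

In Federated Learning (FL), $M$ machines train a common model through a server while keeping their data local. If the server is *untrusted*, everything a machine sends must satisfy Differential Privacy (DP). With $n$ samples in dimension $d$ and privacy level $\rho$, the benchmark excess loss for convex problems is $\frac1{\sqrt n}+\frac{\sqrt{Md}}{\rho n}$ (Lowy & Razaviyayn, 2023).

Reshef & Levy (2025) reach this benchmark under partial participation, up to a logarithmic factor, with $O(n)$ gradient computations. In their method a returning machine adds new noise and subtracts the noise it added last time. They assume that every round draws a uniformly random set of machines, and their privacy term grows linearly with the smoothness constant of the losses.

Uniform sampling is not available in deployed systems. Devices train when idle and charging, so availability follows a daily cycle that is correlated with the data (Eichner et al., 2019). At any given moment the server then sees gradients of the wrong objective. Smoothness is also restrictive, since it excludes the hinge and quantile losses. This leads to our question: *Can a private method be near-optimal at the cost of one pass when availability is dictated by the machines and the losses are merely Lipschitz?*

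We show that it can, for every periodic pattern. Suppose training lasts $P$ periods, one machine is served per round, and all machines use the same expected number of samples. Our method has excess loss
$$
O\left(\frac1{\sqrt n}+\frac{\sqrt{Md}\,\log^{3/2}n}{\rho n}+\frac{\Delta\log(2M)}{P}\right).\tag{1}
$$
Here $\Delta\in[0,1]$ measures how much the machines' daily profiles differ. It is zero under uniform sampling, and the profiles may even be pairwise disjoint. We prove that all three terms are necessary, up to logarithms.

If the profiles change arbitrarily from day to day, our bound has one more term. It is then within a factor $\tilde O(P^{1/6})$ of optimal, and near-optimal outside an explicit window of privacy levels. We do not close this window.

The machines in our method only compute subgradients and cancel noise. The new part is the server. It keeps a separate query point for each machine and moves that point only while the machine is available. The points are coupled so that, in the absence of gradients, the server and the machines' secret noise jointly preserve a Gaussian distribution. The total damage done by the noise is then bounded by a single initial relative entropy, and does not accumulate over rounds.

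**Related Work.** The closest work is Reshef & Levy (2025). Gao et al. (2024) obtain near-optimal untrusted-server rates for heterogeneous non-smooth losses, at super-linear cost and with full or uniformly random participation. Even for one machine, the published linear-cost methods that we know of need smoothness (Feldman et al., 2020; Choquette-Choo et al., 2025), and the non-smooth methods are super-linear in high dimension (Kulkarni et al., 2021; Carmon et al., 2023). Menart & Nikolov (2025) prove super-linear lower bounds when each minibatch is privatized separately. These do not apply to machines that remember their noise.

Without privacy, Eichner et al. (2019) prove an $\Omega(1/P)$ lower bound for block-cyclic data, and circumvent it by learning a different model for each block. Wang & Ji (2022) and Cho et al. (2023) treat non-uniform participation for smooth losses.

We use several known ideas:

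- anytime averaging (Cutkosky, 2019);
- dyadic noise (Dwork et al., 2010; Kairouz et al., 2021);
- random step times that make an energy identity exact (Even et al., 2021; Zhang & Cutkosky, 2024);
- momentum-conserving thermostats (Lowe, 1999), and free-energy arguments for Langevin methods (Durmus et al., 2019).

Factorization norms are familiar from private query release (Edmonds et al., 2020). Here they are applied to the availability pattern.

## 2. Preliminaries

**Notations:** $[M]=\{1,\dots,M\}$, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Norms are Euclidean or Frobenius unless marked otherwise. A dot denotes a time derivative, and $c,C>0$ are universal constants.

### 2.1 Federated Learning

Machine $i$ reads i.i.d. samples from its own distribution $\mathcal D_i$. Let
$$
f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x;z),\qquad f=\frac1M\sum_{i=1}^Mf_i,\qquad x^*\in\arg\min_{\mathcal K}f .
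$$
The excess loss of an output $x_{\rm out}\in\mathcal K$ is $\mathcal R=\mathbb Ef(x_{\rm out})-f(x^*)$.

**Assumptions:** The set $\mathcal K\subset\mathbb R^d$ is compact and convex with diameter $D$. Each $f_i(\cdot;z)$ is convex and $G$-Lipschitz on all of $\mathbb R^d$, with a measurable choice of subgradients.

We handle the constraint by a penalty. Let $F_i=f_i+G\operatorname{dist}(\cdot,\mathcal K)$ and $F=\frac1M\sum_iF_i$. Let $g_i(x;z)$ be the subgradient of $f_i(\cdot;z)$ plus $G$ times a fixed subgradient of the distance. Then $\bar g_i(x):=\mathbb E_zg_i(x;z)\in\partial F_i(x)$, $F(x^*)=f(x^*)$, and
$$
\|g_i(x;z)\|\le2G,\qquad \|g_i(x;z)-g_i(x;z')\|\le 2G,\qquad f(\Pi_{\mathcal K}x)\le F(x).\tag{2}
$$

**Participation:** Time runs over $[0,P]$, for an integer $P$. For each nonempty $\mathcal M\subseteq[M]$ of size at most $m$, rounds with cohort $\mathcal M$ occur as an independent Poisson process with a known bounded rate $\lambda_{\mathcal M}(t)$. In a round, each member *checks in* and reads one new sample. Define
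$$
\lambda_i=\sum_{\mathcal M\ni i}\lambda_{\mathcal M},\qquad k_i=\int_0^P\lambda_i(t)\,dt>0,\qquad n=\sum_ik_i\ge2 .
$$
Thus $n$ is the expected number of samples and of subgradient computations.

Availability itself need not be random. If machine $i$ is reachable only on a fixed set of times $I_i$, the protocol can generate the check-ins itself, at a constant rate on $I_i$. Giving every machine its own slot in each period yields a fixed cyclic order. Uniform sampling corresponds to equal constant rates for all sets of size $m$.

Set $w_i=1/(Mk_i)$. Our bounds use
$$
\tau=\Big(m\sum_ik_iw_i^2\Big)^{1/2}\ge\frac1{\sqrt n},\qquad u=\frac{\sqrt d\,\|w\|}{\rho}.
$$
We distinguish three properties of a pattern.

- It is *balanced* if $k_i=n/M$ for all $i$. Then $\tau=\sqrt{m/n}$ and $u=\sqrt{Md}/(\rho n)$.
- It is *regular* if $\int_{j-1}^j\lambda_i=k_i/P$ for all $i$ and all $j\in[P]$.
- It is *periodic* if every $\lambda_i$ has period one.

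In the periodic case, $\pi_i=P\lambda_i/k_i$ is a probability density on $[0,1]$. With $\bar\pi$ the average of these densities, the *imbalance* is $\Delta=\frac1M\sum_i\mathrm{TV}(\pi_i,\bar\pi)$.

### 2.2 Differential Privacy

Let $\mathbb D_\alpha$ be the Rényi divergence of order $\alpha$. We use zero-concentrated DP (Bun & Steinke, 2016), in the parametrization of Reshef & Levy (2025).

**Definition 2.1.** A protocol is $\frac{\rho^2}2$-zCDP with an untrusted server if the following holds for every machine, and for every behavior of the server and the other machines. Replacing one sample of that machine changes the law of the transcript by at most $\alpha\rho^2/2$ in $\mathbb D_\alpha$, for all $\alpha>1$.

The times and cohorts of all rounds are public, so no amplification by sampling is used.

### 2.3 Lower Bounds

The first bound is a zCDP counterpart of that of Lowy & Razaviyayn (2023). We prove it for fully interactive protocols, so that it covers machines with memory (proof in Appendix B.1).

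**Theorem 2.2.** *Let $\rho\le1$, $n\ge M$, and let the pattern be balanced. Every $\frac{\rho^2}2$-zCDP protocol has, on some instance,*
$$
\mathcal R\ge cGD\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt{Md}}{\rho n}\Big\}.
$$

The second adapts the chain arguments of Woodworth & Srebro (2016) and Eichner et al. (2019). It tracks $\Delta$, and the dimension it needs is only logarithmic in $n$ (proof in Appendix B.2).

**Theorem 2.3.** *Let $0<\Delta\le\frac12$, with $\Delta M$ an integer. There is a balanced periodic pattern with $m=1$ and imbalance $\Delta$ with the following property. If $d\ge CP^3\log(2NPn)$, then every algorithm, private or not, that accesses the losses through at most $N$ value and subgradient queries per check-in has $\mathcal R\ge cGD\Delta/P$ on some instance.*

## 3. The Anytime Technique

### 3.1 Anytime Averaging with Local Clocks

Anytime methods query gradients at a running average of an auxiliary iterate $v$. We give each machine its own average, weighted by its own *clock*:
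$$
a_i(t)=\frac1{k_i}\int_0^t\lambda_i,\qquad \bar a=\frac1M\sum_ia_i,\qquad \ell_i=a_i-\bar a .
$$
Every clock runs from $0$ to $1$ and stands still while its machine is away. We call $\ell(t)\in\mathbb R^M$ the *lag*.

For a path $X_i(t)\in\mathbb R^d$, define the query point $x_i=X_i/a_i$ and the potential
$$
U_i=a_i\big(F_i(x_i)-F_i(x^*)\big)\ \text{ if }a_i>0,\qquad U_i=2G\|X_i\|\ \text{ if }a_i=0 .
$$
The anytime inequality takes the following form (proof in Appendix C).

**Lemma 3.1.** *If $X_i$ is absolutely continuous on $[t',t'']$ and $\dot X_i=\dot a_iv$ for a bounded measurable $v$, then*
$$
U_i(t'')-U_i(t')\le\int_{t'}^{t''}\dot a_i\,\langle\bar g_i(x_i),v-x^*\rangle\,dt .
$$

### 3.2 Noise Cancellation at All Scales

Set $J=\lceil2\log_2n\rceil$ and $\nu=2G\sqrt J/\rho$. Machine $i$ uses independent secret vectors $\xi_{i,j,l}\sim\mathcal N(0,\nu^2I)$, for $0\le j<J$ and $l\ge0$. At its $r$-th check-in it receives a point $x$ and sends
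$$
\tilde g_i=g_i(x;z_{i,r})+Y_{i,r}-Y_{i,r-1},\qquad Y_{i,r}=\sum_{j=0}^{J-1}\xi_{i,j,\lfloor r/2^j\rfloor}.\tag{3}
$$
This is the cancellation rule of Reshef & Levy (2025) with dyadic noise. The machine stores one *current* vector per level, and *renews* level $j$ when $2^j$ divides $r$. It answers at most $2^J-1$ times.

## 4. Our Approach

### 4.1 Challenge in Non-Uniform Participation

**Alternative 1:** Treat each period as one round of full participation. This leaves only $P$ adaptive steps, which for non-smooth losses in high dimension gives error $1/\sqrt P$ (Woodworth et al., 2018). Moreau smoothing, as in Gao et al. (2024), improves this to $1/P$, but each machine must then solve proximal problems in every period.

**Alternative 2:** Update after every check-in, and privatize each message independently. The privacy term becomes $\sqrt{d/n}/\rho$, which is too large by a factor $\sqrt{n/M}$.

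We therefore need immediate updates together with correlated noise. Such noise stays in the iterate and affects later gradients. Without smoothness we cannot bound this effect gradient by gradient, so we bound its total by entropy. This requires the differences between the $M$ query points to fit inside a narrow Gaussian distribution.

### 4.2 Factorizing the Lag

**Definition 4.1.** A *lag factorization* consists of times $0=t_0<\dots<t_R=P$ at which $\ell$ vanishes, and a matrix $A\in\mathbb R^{M\times q}$ for each of the $R$ resulting *epochs*, such that:

1. throughout an epoch, $\ell(t)=A\beta(t)$ for some $\|\beta(t)\|\le1$;
2. the norm $\gamma_i$ of the $i$-th row of $A$ is the same in all epochs.

We write $\gamma=\frac1M\sum_i\gamma_i$ and $s=\min\{\gamma,\ \max_A\|A\|_{\rm op}/\sqrt M\}$.

Every pattern has a factorization, for example $R=1$ and $A=\sqrt MI$. We always take the minimum-norm solution $\beta=A^+\ell$. It is Lipschitz in time and vanishes at the ends of epochs. Good factorizations exist in the cases of interest (proof in Appendix D.1).

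**Lemma 4.2.** *Let $L=1+\lceil\log_2M\rceil$.*

*(a) A periodic pattern has a factorization with $R=1$ and $s\le\gamma\le4L\Delta/P$.*

*(b) For each $r\in[P]$, a regular pattern has a factorization with $R=\lceil P/r\rceil$, $s\le2/P$ and $\gamma\le6L\sqrt r/P$.*

### 4.3 Equilibrium Noise Cancellation

Fix a factorization and a learning rate $\eta>0$. Define
$$
b(t)=(b_0,\dots,b_q)=(\bar a(t),\beta(t)),\qquad h(t)=3-\|b(t)\|^2\in[1,3].
$$
Set $\sigma=\eta\nu\sqrt J\|w\|$ and $\mu_i=w_i^2/(J\|w\|^2)$, so that
$$
J\sum_i\mu_i=1,\qquad \sqrt{\mu_i}\,\frac\sigma\nu=\eta w_i,\qquad \sigma\sqrt d=2\eta GJu.\tag{4}
$$
The server holds vectors $W_0,\dots,W_q$ and $v$ in $\mathbb R^d$, and one vector $\theta_{i,j}\in\mathbb R^d$ for each machine and level. It defines
$$
X_i=W_0+\sum_{l=1}^qA_{il}W_l ,
$$
and performs three operations.

**Drift.** Between rounds, it follows the linear system
$$
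\dot W_l=\dot b_l\,v\quad(0\le l\le q),\qquad \frac d{dt}\big(\sqrt h\,v\big)=-\frac1{\sqrt h}\sum_{l=0}^q\dot b_lW_l .\tag{5}
$$
Since $a_i=\bar a+(A\beta)_i$, this gives $\dot X_i=\dot a_iv$, as Lemma 3.1 requires.

**Round.** It sends $x_i$ to each $i\in\mathcal M$ and receives the messages (3). Let $\mathcal F$ be the set of pairs $(i,j)$ renewed in this round. The server draws $\zeta\sim\mathcal N(0,\frac{\sigma^2}hI)$ and computes
$$
\theta=\frac{h(v-\zeta)+\sum_{(i,j)\in\mathcal F}\mu_i\theta_{i,j}-\eta\sum_{i\in\mathcal M}w_i\tilde g_i}{h+\sum_{(i,j)\in\mathcal F}\mu_i}.\tag{6}
$$
It then sets $v\leftarrow\theta+\zeta$, and $\theta_{i,j}\leftarrow\theta$ for all $(i,j)\in\mathcal F$.

**Redraw.** At the end of each epoch, including the last, it replaces $W_1,\dots,W_q$ by fresh $\mathcal N(0,\sigma^2I)$ vectors. It then moves to the next matrix $A$, if there is one.

### 4.4 Entropy Analysis

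For the analysis we join the server's variables with the machines' secrets. Let $\xi_{i,j}$ be the current noise vector of machine $i$ at level $j$. Let $Z$ be the matrix with rows
$$
W_0,\dots,W_q,\qquad\sqrt h\,v,\qquad y_{i,j}=\sqrt{\mu_i}\,\theta_{i,j}+\frac\sigma\nu\xi_{i,j}.
$$
Let $e(t)=\big(b(t),\sqrt{h(t)},(\sqrt{\mu_i})_{i,j}\big)$. It has one entry per row of $Z$, and $\|e(t)\|^2=4$. Let $Q_t$ be the Gaussian law with mean $e(t)x^{*\top}$ and independent entries of variance $\sigma^2$.

Let $\omega$ collect all round times, cohorts and samples. Define
$$
\mathcal H(t)=\frac{\sigma^2}\eta\,\mathrm{KL}\big(\mathrm{Law}(Z(t)\mid\omega)\,\big\|\,Q_t\big),\qquad U=\frac1M\sum_iU_i .
$$
The next lemma is the core of the argument (proof in Appendix D.2).

**Lemma 4.3.**

*(a) Drift leaves $\mathcal H$ unchanged.*

*(b) A round leaves $U$ unchanged. With $\hat g=\sum_{i\in\mathcal M}w_ig_i(x_i;z_i)$ the noiseless gradient of the round, and $v$ taken just before it, the round increases $\mathcal H$ by at most*
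$$
\mathbb E\Big[-\langle\hat g,v-x^*\rangle+\frac\eta2\|\hat g\|^2\ \Big|\ \omega\Big].
$$

*(c) A redraw increases $\mathbb E[U\mid\omega]+\mathcal H$ by at most $2\eta G^2s^2$.*

Part (b) is the usual one-step bound of noiseless gradient descent. It contains no term for the variance of the privacy noise.

## 5. Private One-Pass FL with Non-Uniform Participation

**Algorithm 1**

*Inputs:* $x_0\in\mathcal K$, the rates, a lag factorization, $\eta$ and $\rho$.

1. Independently draw $W_0\sim\mathcal N(0,\frac{\sigma^2}nI)$, $W_1,\dots,W_q\sim\mathcal N(0,\sigma^2I)$ and $v\sim\mathcal N(x_0,\frac{\sigma^2}3I)$. Set every $\theta_{i,j}=x_0$.
2. On $[0,P]$, follow the drift (5). At each round apply (3) and (6). At the end of each epoch, redraw.
3. Output $\Pi_{\mathcal K}(W_0(P))$. If some machine was asked $2^J$ times, output $x_0$ instead.

Each check-in costs one subgradient, one projection and one vector in each direction. The server's arithmetic depends on the pattern. Replacing $A$ by $(AA^\top)^{1/2}$, we may assume $q\le M$. For piecewise constant rates, (5) is a planar rotation on each piece. After the factorization is computed, the server therefore needs $O(mMd)$ amortized operations per round and $O(Md)$ per piece.

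### 5.1 Privacy Guarantees

Privacy depends only on the rule (3) (proof in Appendix E.1).

**Theorem 5.1.** *Algorithm 1 is $\frac{\rho^2}2$-zCDP with an untrusted server.*

*Proof Sketch.* A change in the $r$-th sample is hidden by shifting $Y_{i,r'}$ for all $r'\ge r$. This requires shifting at most $J$ Gaussian vectors, each by at most $2G$. ∎

### 5.2 Convergence Guarantees

Our main theorem applies to every pattern (proof in Appendix E.2).

**Theorem 5.2.** *Fix any pattern and any lag factorization, and let*
$$
\Gamma^2=\tau^2+Rs^2+J^2u^2\log n+2Ju\big(\gamma+n^{-1/2}\big).
$$
*With $\eta=D/(G\Gamma)$, Algorithm 1 satisfies $\mathcal R\le4GD\,\Gamma+GD/n$.*

*Proof Sketch.* We track $\mathbb E[U+\mathcal H]$. During drift, $U$ grows at rate at most $\frac1M\sum_i\dot a_i\langle\bar g_i(x_i),v-x^*\rangle$. Since $\lambda_iw_i=\dot a_i/M$, the linear terms in Lemma 4.3(b) cancel this growth in expectation. What remains is the initial value, the squared gradients and the redraws. ∎

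Lemma 4.2 now gives explicit rates (proofs in Appendix E.3).

**Theorem 5.3 (Periodic patterns).** *For every periodic pattern, Algorithm 1 achieves*
$$
\mathcal R\le CGD\Big(\tau+u\log^{3/2}n+\frac{\Delta\log(2M)}P\Big).
$$

For balanced patterns with $m=1$, this is (1). Together with the trivial bound $\mathcal R\le GD$, it matches Theorems 2.2 and 2.3 up to logarithms, in their parameter ranges. In particular, once $P\ge\Delta/(\tau+u)$, periodic availability is as good as uniform sampling, up to logarithms.

For larger cohorts, $\tau=\sqrt{m/n}$ is the familiar $1/\sqrt T$ term for $T=n/m$ rounds of parallel subgradient queries. For smooth losses under uniform sampling, Reshef & Levy (2025) have a better dependence on $m$.

**Theorem 5.4 (Aperiodic patterns).** *For every regular pattern, Algorithm 1 achieves*
$$
\mathcal R\le CGD\Big(\tau+u\log^{3/2}n+\frac1P+(u\log n)^{1/3}\sqrt{\frac{\log(2M)}P}\Big).
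$$

Up to logarithms, the last term is dominated by the others when $u\ge P^{-3/4}$ or $u\le P^{-3/2}$. In all cases $u^{1/3}P^{-1/2}\le P^{1/6}(u+1/P)$.

## 6. Conclusion

Near-optimal private federated learning in one pass needs neither uniform sampling nor smoothness. Under periodic availability its worst-case excess loss is given by (1), up to logarithms. We leave open whether the last term of Theorem 5.4 is necessary, and whether the same rates hold when the pattern is not known in advance.

## References

- Boucheron, Lugosi, Massart. *Concentration Inequalities.* Oxford, 2013.
- Brémaud. *Point Processes and Queues.* Springer, 1981.
- Bun, Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- Cai, Chakraborty, Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv, 2024.
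- Carmon, Jambulapati, Jin, Lee, Liu, Sidford, Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
- Cho, Sharma, Joshi, Xu, Kale, Zhang. On the convergence of federated averaging with cyclic client participation. ICML, 2023.
- Choquette-Choo, Ganesh, Thakurta. Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches. ALT, 2025.
- Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- Durmus, Majewski, Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. JMLR, 2019.
- Dwork, Naor, Pitassi, Rothblum. Differential privacy under continual observation. STOC, 2010.
- Dwork, Smith, Steinke, Ullman, Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- Edmonds, Nikolov, Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
- Eichner, Koren, McMahan, Srebro, Talwar. Semi-cyclic stochastic gradient descent. ICML, 2019.
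- Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. NeurIPS, 2021.
- Feldman, Koren, Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
- Gao, Lowy, Zhou, Wright. Private heterogeneous federated learning without a trusted server revisited. ICML, 2024.
- Kairouz, McMahan, Song, Thakkar, Thakurta, Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
- Kulkarni, Lee, Liu. Private non-smooth ERM and SCO in subquadratic steps. NeurIPS, 2021.
- Lowe. An alternative approach to dissipative particle dynamics. Europhysics Letters, 1999.
- Lowy, Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. ICLR, 2023.
- Menart, Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
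- Reshef, Levy. Privacy-preserving federated convex optimization: balancing partial-participation and efficiency via noise cancellation. ICML, 2025.
- Wang, Ji. A unified analysis of federated learning with arbitrary client participation. NeurIPS, 2022.
- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Woodworth, Wang, Smith, McMahan, Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
- Zhang, Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.

## A. Additional Theorems and Lemmas

We use data processing for KL and Rényi divergences, the chain rule for KL, and the formula $\mathbb D_\alpha(\mathcal N(\delta,\nu^2I)\|\mathcal N(0,\nu^2I))=\alpha\|\delta\|^2/(2\nu^2)$. We also use two standard facts.

**Lemma A.1.** *Let $Q=\mathcal N(0,\sigma^2I)$ and let $\psi$ be $\Lambda$-Lipschitz. For every law $Q'$ and every $\eta>0$,*
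$$
\mathbb E_Q\psi\le\mathbb E_{Q'}\psi+\frac{\sigma^2}\eta\mathrm{KL}(Q'\|Q)+\frac{\eta\Lambda^2}2 .
$$

*Proof.* The variational formula for KL and Gaussian concentration (Boucheron et al., 2013) give, for $\kappa>0$,
$$
-\kappa\mathbb E_{Q'}\psi\le\mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^{-\kappa\psi}\le\mathrm{KL}(Q'\|Q)-\kappa\mathbb E_Q\psi+\frac{\kappa^2\sigma^2\Lambda^2}2 .
$$
Take $\kappa=\eta/\sigma^2$. ∎

**Lemma A.2 (Compensation formula; Brémaud, 1981).** *If a point process has intensity $\lambda(t)$, and $\psi$ is predictable with $\mathbb E\int|\psi|\lambda\,dt<\infty$, then $\mathbb E\sum_{\text{points }t}\psi(t)=\mathbb E\int\psi\lambda\,dt$.*

## B. Proofs of Section 2

In both proofs $\mathcal K$ is the unit ball. General $G$ and $D$ follow by rescaling.

### B.1 Proof of Theorem 2.2

The argument is of fingerprinting type (Dwork et al., 2015; see Cai et al., 2024, for distributed versions).

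All machines draw $z\in\{\pm1\}^d$ with independent coordinates and mean $\vartheta$. The loss is $-\langle x,z\rangle/\sqrt d$, so the excess loss of $x$ is $(\|\vartheta\|-\langle x,\vartheta\rangle)/\sqrt d$.

Let $N_i$ be the number of samples that machine $i$ reads. Let $S_i=\sum_{r\le N_i}(z_{i,r}-\vartheta)$ and $S=\sum_iS_i$. Let $\mathcal T$ be the transcript, including the schedule and the server's randomness.

**Bounding the information.** Fix $\vartheta$ and the schedule, and write $V_i(\mathcal T)=\mathbb E[S_i\mid\mathcal T]$. Each message depends only on its sender's data and coins and on earlier messages. The datasets are therefore conditionally independent given $\mathcal T$. For $i\ne i'$ this gives $\mathbb E\langle V_i,V_{i'}\rangle=\mathbb E\langle S_i,S_{i'}\rangle=0$.

Let $\mathcal T'$ be the transcript when $z_{i,r}$ is replaced by an independent copy. Given both datasets, privacy at order two bounds the $\chi^2$-divergence of $\mathcal T$ from $\mathcal T'$ by $e^{\rho^2}-1\le2\rho^2$. Since $\mathcal T'$ is independent of $z_{i,r}$, the variable $\langle z_{i,r}-\vartheta,V_i(\mathcal T')\rangle$ has mean zero and second moment at most $\mathbb E\|V_i\|^2$. By Cauchy–Schwarz,
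$$
\mathbb E\langle z_{i,r}-\vartheta,V_i(\mathcal T)\rangle\le\sqrt{2\rho^2\,\mathbb E\|V_i\|^2}.
$$
Summed over $r$, the left side equals $\mathbb E\|V_i\|^2$. Hence $\mathbb E\|V_i\|^2\le2\rho^2N_i^2$.

Now average over the schedule. Since $N_i$ is Poisson with mean $n/M\ge1$, we have $\mathbb EN_i^2\le2(n/M)^2$. Also $\mathbb E\|S\|^2\le nd$. Thus, for every $\vartheta$,
$$
\mathbb E\big\|\mathbb E[S\mid\mathcal T]\big\|^2\le I:=\min\{nd,\ 4\rho^2n^2/M\}.
$$

**Bounding the loss.** Draw $\vartheta$ uniformly from $[-\delta,\delta]^d$, where $\delta=\frac12\min\{1,\sqrt{d/I}\}$. Let $x$ be the output. The score of $\vartheta_j$ is the $j$-th coordinate of $S$, denoted $S^{(j)}$, divided by $1-\vartheta_j^2$. Integration by parts in $\vartheta_j$ gives
$$
\mathbb E[\vartheta_jx_j]=\mathbb E\Big[\frac{\delta^2-\vartheta_j^2}2\,\partial_j\mathbb E_\vartheta x_j\Big]=\mathbb E\Big[\frac{\delta^2-\vartheta_j^2}{2(1-\vartheta_j^2)}\,x_jS^{(j)}\Big].
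$$
The last fraction lies in $[0,\delta^2/2]$. Since $x$ is a function of $\mathcal T$ and $\|x\|\le1$, we get $\mathbb E\langle x,\vartheta\rangle\le\delta^2\sqrt I/2$.

Finally, $\mathbb E\|\vartheta\|\ge\mathbb E\|\vartheta\|_1/\sqrt d=\delta\sqrt d/2$. The average excess loss is therefore at least $\frac\delta2-\frac{\delta^2}2\sqrt{I/d}\ge\frac\delta4$. ∎

### B.2 Proof of Theorem 2.3

**The pattern.** Number the half-periods $1,\dots,2P$. One group of $\Delta M$ machines checks in at a constant rate during the odd half-periods only. A second group of that size does so during the even ones. The remaining machines have constant rates and zero losses. All machines have $k_i=n/M$. The mean profile is uniform, so the imbalance is $\Delta$.

**The losses.** Let $H=2P+1$ and $\delta=1/(4H^2)$. Draw uniformly random orthonormal vectors $o_1,\dots,o_H$. For $p\in\{0,1\}$, set
$$
S_j(x)=\frac1{\sqrt H}\sum_{l\le j}(-1)^l\langle o_l,x\rangle,\qquad
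\varphi_p(x)=\max\Big\{2\|x\|-3,\ \max_{j\in[H],\ j\equiv p\ (2)}\big((-1)^jS_j(x)-j\delta\big)\Big\}.
$$
The group of parity $p$ has the deterministic loss $\varphi_p$, which is convex and $2$-Lipschitz. The oracle returns a subgradient of the first active piece. We have $f=\Delta(\varphi_0+\varphi_1)$.

At the unit vector $-H^{-1/2}\sum_lo_l$, we have $\varphi_1\le-1/H$ and $\varphi_0\le0$. Hence $\min_{\mathcal K}f\le-\Delta/H$.

**Progress is slow.** Call $x$ *$j$-blind* if $|\langle o_l,x\rangle|<\delta\sqrt H$ for all $l>j$. At such a point, every piece $j'>j$ of the same parity as $j$ is strictly below piece $j$. If $\|x\|>3$, only the piece $2\|x\|-3$ is active.

Run the algorithm against a modified oracle that, in half-period $j$, omits all pieces of index above $j$. In this run, the queries of half-period $j$ depend on the instance only through $o_1,\dots,o_j$. The output depends on it only through $o_1,\dots,o_{2P}$.

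By concentration on the sphere, such a point of norm at most $3$ fails to be $j$-blind with probability at most $2H\exp(-(d-H)\delta^2H/18)$. The expected number of queries is at most $Nn$. By a union bound and the assumption on $d$, with probability at least $\frac12$ all these queries are blind and the output is $2P$-blind.

On this event the modified and true runs coincide, and the output $x$ satisfies
$$
\varphi_0(x)+\varphi_1(x)\ge S_{H-1}(x)-S_H(x)-(2H-1)\delta\ge-2H\delta=-\frac1{2H}.
$$
The average excess loss is therefore at least $\Delta/(4H)$. ∎

## C. Proofs of Section 3

**Proof of Lemma 3.1.** Where $a_i>0$, both $x_i$ and $F_i(x_i)$ are locally Lipschitz in time, and $\dot x_i=(\dot a_i/a_i)(v-x_i)$.

Consider a time $t$ at which both are differentiable, and let $g=\bar g_i(x_i(t))$. The function $r\mapsto F_i(x_i(r))-\langle g,x_i(r)\rangle$ is minimized at $r=t$. So the derivative of $F_i(x_i)$ at $t$ is $\langle g,\dot x_i\rangle$. By convexity, almost everywhere,
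$$
\dot U_i=\dot a_i\big(F_i(x_i)-F_i(x^*)+\langle g,v-x_i\rangle\big)\le\dot a_i\langle g,v-x^*\rangle .
$$
While $a_i=0$, both $X_i$ and $U_i$ are constant. Also $U_i\le2G\|X_i-a_ix^*\|$ at all times, so $U_i$ does not jump upward when the clock leaves zero. Integrating proves the claim. ∎

## D. Proofs of Section 4

### D.1 Proof of Lemma 4.2

Periodic patterns are regular, and for regular patterns $\ell$ vanishes at integer times.

**One period.** Let $V_i=\int|\dot\ell_i|\,dt$ over one period, and $V=\frac1M\sum_iV_i$. If $V=0$, use the zero matrix. Otherwise cut the period into $2^{L-1}\ge M$ consecutive cells with equal values of $\sum_i\int|\dot\ell_i|$. This common value is at most $V$.

For a time $t$, the cells preceding the cell of $t$ form a union of at most $L-1$ dyadic blocks of cells, with levels in $\{0,\dots,L-2\}$. So $\ell(t)$ is the sum of the increments of $\ell$ over these blocks, plus a remainder of $\ell_1$-norm at most $V$.

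Form a matrix whose columns are the increments of $\ell$ over all dyadic blocks of these levels, followed by the columns of $VI_M$. Then $\ell(t)$ is the image of a vector of squared norm at most $L$. Each level contributes at most $V_i^2$ to the squared norm of row $i$. After multiplying the matrix by $\sqrt L$, we have $\|\beta(t)\|\le1$, and row $i$ has norm at most
$$
\sqrt{L\big((L-1)V_i^2+V^2\big)}\le L(V_i+V).\tag{7}
$$

**Part (a).** The lag is periodic, so one matrix serves all periods. Here $V_i=2\,\mathrm{TV}(\pi_i,\bar\pi)/P$. Averaging (7) gives $\gamma\le2LV=4L\Delta/P$.

**Part (b).** Use epochs of $r$ periods, the last possibly shorter. In each epoch, concatenate the matrices of its periods. Since $V_i\le2/P$, the resulting matrix $A$ has row norms at most $4L\sqrt r/P$.

Regularity also gives $\|\ell(t)\|\le\kappa:=\sqrt M/P$. Take a singular value decomposition $A=O\Sigma O'^\top$ and set
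$$
A'=\sqrt2\,O\min\{\Sigma,\kappa\},\qquad \beta'=\tfrac1{\sqrt2}\max\{1,\Sigma/\kappa\}\,O'^\top\beta ,
$$
where the minimum and maximum act on the diagonal entries. Then $A'\beta'=\ell$ and $\|\beta'\|^2\le\frac12(\|\beta\|^2+\|\ell\|^2/\kappa^2)\le1$. Row norms grow by a factor of at most $\sqrt2$, and $\|A'\|_{\rm op}\le\sqrt2\kappa$.

Let $\gamma$ be the largest row norm over all epochs. Then $\gamma\le\min\{6L\sqrt r/P,\sqrt2\kappa\}$. Append a diagonal block to each $A'$ so that all rows have norm exactly $\gamma$, and append zero columns to equalize the widths. The squared operator norms are at most $2\kappa^2+\gamma^2\le4\kappa^2$, so $s\le2/P$. ∎

### D.2 Proof of Lemma 4.3

Condition on $\omega$ throughout. The remaining randomness is Gaussian and independent of $\omega$.

**Part (a).** In the rows $(W_0,\dots,W_q,\sqrt hv)$, system (5) has a skew-symmetric coefficient matrix. The other rows are constant. Drift therefore multiplies $Z$ on the left by a deterministic orthogonal matrix.

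The vector $e(t)$ solves the same system, because
$$
\dot b_l=\frac{\dot b_l}{\sqrt h}\cdot\sqrt h,\qquad \frac d{dt}\sqrt h=-\frac1{\sqrt h}\sum_l\dot b_lb_l .
$$
So this invertible map carries $Q_{t'}$ to $Q_{t''}$, and relative entropy is preserved.

**Part (b).** A round does not change any $W_l$, so it does not change $U$. We show that it acts on $Z$ as a *kick* followed by a *refresh*.

The kick replaces the row $\sqrt hv$ by $\sqrt hv-\eta\hat g/\sqrt h$. Call the resulting matrix $Z^\circ$. Given $\omega$, the vector $\hat g$ is a bounded measurable function of the rows $W_l$ alone. By Fubini's theorem, the kick is a bijection that preserves Lebesgue measure, and hence differential entropy. It therefore changes $\mathcal H$ by exactly
$$
\frac1{2\eta}\mathbb E\Big[\|Z^\circ-ex^{*\top}\|^2-\|Z-ex^{*\top}\|^2\Big]=\mathbb E\Big[-\langle\hat g,v-x^*\rangle+\frac\eta{2h}\|\hat g\|^2\Big].\tag{8}
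$$

Now let $Z^+$ be the state after the whole round. Let $B$ index the row $\sqrt hv$ and the rows $y_{i,j}$ with $(i,j)\in\mathcal F$. Only these rows change. Their new values are $\sqrt h\,\theta+\sqrt h\,\zeta$ and $\sqrt{\mu_i}\,\theta+\frac\sigma\nu\xi^{\rm new}_{i,j}$. Thus
$$
Z_B^+=e_B\theta^\top+\sigma\Xi,
$$
where $\Xi$ is a standard Gaussian matrix independent of $Z^\circ$. By (4), (6) and (3),
$$
\begin{aligned}
(Z_B^+)^\top e_B&=\Big(h+\sum_{\mathcal F}\mu_i\Big)\theta+h\zeta+\eta\sum_{\mathcal F}w_i\xi^{\rm new}_{i,j}\\
&=hv-\eta\hat g+\sum_{\mathcal F}\big(\mu_i\theta_{i,j}+\eta w_i\xi^{\rm old}_{i,j}\big)=(Z_B^\circ)^\top e_B .
\end{aligned}
$$
With $\Pi_B=e_Be_B^\top/\|e_B\|^2$, the last two displays give
$$
Z_B^+=\Pi_BZ_B^\circ+\sigma(I-\Pi_B)\Xi .
$$
This is the refresh. It preserves $Q_t$, since under $Q_t$ the block $Z_B$ is an isotropic Gaussian whose mean $e_Bx^{*\top}$ is fixed by $\Pi_B$. By data processing, the refresh cannot increase $\mathcal H$. Together with (8) and $h\ge1$, this proves (b).

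**Part (c).** Write $Z=(Z',W_+)$, where $W_+=(W_1,\dots,W_q)$. At the end of an epoch $\beta=0$. So under $Q_t$, the block $W_+$ is $\mathcal N(0,\sigma^2I)$ and independent of $Z'$.

Each $U_i$ is $2G$-Lipschitz in $X_i$. For any matrix $E$, with $A_i$ the $i$-th row of $A$,
$$
\frac1M\sum_i\|A_iE\|\le\min\big\{\gamma,\ \|A\|_{\rm op}/\sqrt M\big\}\,\|E\| .
$$
Hence $U$ is $2Gs$-Lipschitz in $W_+$.

Let $\bar U(W_0)$ be the mean of $U$ over $W_+\sim\mathcal N(0,\sigma^2I)$. Under this law, $X_i\sim\mathcal N(W_0,\sigma^2\gamma_i^2I)$. So $\bar U$ is the same for the old and the new matrix, and the mean of $U$ after the redraw is $\mathbb E\bar U(W_0)$.

Let $\mathcal H_+$ be $\sigma^2/\eta$ times the expected relative entropy of $\mathrm{Law}(W_+\mid Z')$ from $\mathcal N(0,\sigma^2I)$. By the chain rule, the redraw decreases $\mathcal H$ by exactly $\mathcal H_+$. Lemma A.1, applied conditionally on $Z'$, gives
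$$
\mathbb E\bar U(W_0)\le\mathbb EU+\mathcal H_++2\eta G^2s^2 .
$$
This proves (c). ∎

## E. Proofs of Section 5

### E.1 Proof of Theorem 5.1

Fix machine $i$, and datasets $\mathcal S,\mathcal S'$ that differ in sample $r$, where $1\le r<2^J$. The interval $\{r,\dots,2^J-1\}$ is a disjoint union of at most $J$ dyadic blocks of levels below $J$. Let $\boldsymbol\xi$ collect the noise vectors of machine $i$ that belong to these blocks.

Condition on all other randomness, including that of the server and the other machines. The first $r-1$ messages and the $r$-th query $x$ do not depend on $\boldsymbol\xi$, and they agree under the two datasets. So $\delta=g_i(x;z_{i,r})-g_i(x;z'_{i,r})$ is fixed, and $\|\delta\|\le2G$ by (2). If the $r$-th query is never made, the transcripts are identical.

Adding $\delta$ to each vector of $\boldsymbol\xi$ adds $\delta$ to $Y_{i,r'}$ exactly when $r'\ge r$. Under $\mathcal S'$, this shift reproduces the $r$-th message sent under $\mathcal S$. Later noise differences are unchanged, so by induction it reproduces all later queries and messages too.

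The two transcripts are therefore the same function of $\boldsymbol\xi+(\delta,\dots,\delta)$ and of $\boldsymbol\xi$, respectively. Their conditional Rényi divergence is at most
$$
\frac{\alpha J\|\delta\|^2}{2\nu^2}\le\frac{\alpha\rho^2}2 .
$$
The conditioned variables have the same law under both datasets, and $e^{(\alpha-1)\mathbb D_\alpha}$ is jointly convex. So the bound also holds without conditioning. ∎

### E.2 Proof of Theorem 5.2

**Removing the cap.** We analyze the version in which machines never stop answering. By Markov's inequality, it differs from Algorithm 1 with probability at most $n/2^J\le1/n$. This costs at most $GD/n$.

**Integrability.** Drift preserves $\|Z-ex^{*\top}\|$. A round or a redraw increases it by at most a constant plus the norm of a fresh Gaussian matrix. The number of rounds is Poisson, so $\sup_t\|Z(t)\|$ has finite moments of all orders. All expectations below are therefore finite. Also, almost surely $a_i>0$ at every check-in of machine $i$, so the queries are well defined.

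**Initial value.** The law of $Z(0)$ differs from $Q_0$ only in its mean, which is $e(0)x_0^\top$, and in the variance of $W_0$. By (4),
$$
\mathcal H(0)\le\frac{\sigma^2}\eta\Big(\frac{4D^2}{2\sigma^2}+\frac d2\log n\Big)=\frac{2D^2}\eta+2\eta G^2J^2u^2\log n .
$$
Since $\mathbb E\|X_i(0)\|\le\sigma\sqrt d\,(\gamma_i+n^{-1/2})$, we also have
$$
\mathbb EU(0)\le4\eta G^2Ju\,(\gamma+n^{-1/2}).
$$

**Summing the increments.** Apply Lemma 3.1 in each epoch, and Lemma 4.3 to every operation. Evaluating after the last redraw,
$$
\begin{aligned}
\mathbb E[U(P)+\mathcal H(P)]\le\ &\mathbb EU(0)+\mathcal H(0)+2\eta G^2Rs^2+\frac\eta2\,\mathbb E\sum_{\rm rounds}\|\hat g\|^2\\
&+\underbrace{\mathbb E\int_0^P\frac1M\sum_i\dot a_i\langle\bar g_i(x_i),v-x^*\rangle\,dt}_{\rm(A)}-\underbrace{\mathbb E\sum_{\rm rounds}\langle\hat g,v-x^*\rangle}_{\rm(B)} .
\end{aligned}
$$

**Terms (A) and (B).** In (B), the values of $x_i$ and $v$ are those just before the round, so they are predictable. Each sample is fresh, so $g_i(x_i;z_i)$ may be replaced by $\bar g_i(x_i)$. Lemma A.2, applied to the check-ins of each machine, gives
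$$
{\rm(B)}=\mathbb E\int_0^P\sum_i\lambda_iw_i\langle\bar g_i(x_i),v-x^*\rangle\,dt={\rm(A)},
$$
because $\lambda_iw_i=\dot a_i/M$.

**Squared gradients.** By (2) and Cauchy–Schwarz, $\|\hat g\|^2\le4G^2m\sum_{i\in\mathcal M}w_i^2$. Hence $\frac\eta2\mathbb E\sum\|\hat g\|^2\le2\eta G^2\tau^2$.

**Final value.** At time $P$ all clocks equal one. After the last redraw, $X_i-W_0$ has mean zero and is independent of $W_0$. Jensen's inequality and (2) give
$$
\mathbb EU(P)\ge\mathbb EF(W_0)-F(x^*)\ge\mathbb Ef(\Pi_{\mathcal K}W_0)-f(x^*).
$$
Since $\mathcal H(P)\ge0$, we conclude that
$$
\mathcal R\le\frac{2D^2}\eta+2\eta G^2\Gamma^2+\frac{GD}n=4GD\,\Gamma+\frac{GD}n .\qquad∎
$$

### E.3 Proofs of Theorems 5.3 and 5.4

Since $n^{-1/2}\le\tau$ and $J=O(\log n)$, Theorem 5.2 gives
$$
\mathcal R\le CGD\big(\tau+u\log^{3/2}n+s\sqrt R+\sqrt{Ju\gamma}\big).\tag{9}
$$

For Theorem 5.3, use Lemma 4.2(a) and $\sqrt{Ju\gamma}\le Ju+\gamma$.

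For Theorem 5.4, we may assume $Ju\le1$, since otherwise the claim follows from $\mathcal R\le GD$. Use Lemma 4.2(b) with $r=\min\{P,\lceil(Ju)^{-2/3}\rceil\}$. Then $R\le2P/r$ and $r\le2(Ju)^{-2/3}$, so
$$
Rs^2\le\frac8{Pr}\le\frac8{P^2}+\frac{8(Ju)^{2/3}}P,\qquad Ju\gamma\le\frac{6\sqrt2\,L\,(Ju)^{2/3}}P .
$$
Substituting into (9) completes the proof. ∎
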